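# The Parameter Complexity Needed by Algorithmic Independence of Conditionals: Tight Bounds for Discrete Networks under Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemeire (2016) derives faithfulness from the algorithmic Independence of Conditionals (IC) for sufficiently complex parameters, treating the number $n$ of variables as a constant. We determine how the required complexity grows with $n$ when faithfulness must also hold under interventions. We consider discrete Bayesian networks with full tables of rational numbers, and measure complexity given the graph. An independence under an intervention counts only if it holds for all values of the intervened variables.

Let $d$ be the largest number of binary variables on a directed path. Up to the error allowed in IC and a term logarithmic in the number of parameters, $\Theta(d\log(2n/d))$ bits per parameter are sufficient, and in the worst case necessary. In particular, we construct binary networks of in-degree two that satisfy IC up to $O(\log n)$ bits per node and have $n/9-O(\log n)$ bits in every parameter, yet show an exact cancellation under an intervention.

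The upper bound includes ordinary faithfulness. The lower bound uses interventions, and we do not determine the purely observational threshold for deep binary networks.

**Keywords:** faithfulness, interventions, independence of conditionals, Kolmogorov complexity, lower bounds

## 1. Introduction

The algorithmic Independence of Conditionals (IC) requires that the Conditional Probability Distributions (CPDs) of a causal model do not help to compress one another (Janzing and Schölkopf, 2010; Lemeire and Janzing, 2013). IC tolerates coincidences between simple numbers, so it does not imply faithfulness by itself. Lemeire (2016, Theorem 12) obtains faithfulness for discrete variables by adding three restrictions on single CPDs and the condition COMPLEX. The latter says that each parameter is sufficiently complex given the rest of its CPD.

In that analysis the number $n$ of variables is absorbed by the word 'sufficiently'. But a network offers exponentially many sets of variables to condition or intervene on. A Conditional Independence (CI) that is a remarkable coincidence for one given set may be likely to occur for some set. We ask how strong COMPLEX must be to prevent this.

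The classical results say that unfaithful parameters have measure zero (Spirtes et al., 1993; Meek, 1995). Boeken et al. (2024) prove typicality for much wider model classes, Uhler et al. (2013) estimate the volume of nearly unfaithful Gaussian models, and Vollmer et al. (2026) construct nonparametric cancellations of paths. The work closest to our question is that of Meek and Chickering (2003), who apply the Schwartz–Zippel lemma to randomly drawn parameters of finite precision. An argument of this kind pays separately for each of the exponentially many CI statements, and so asks for order $n$ bits per parameter. We know of no published lower bound.

We show that, once interventions are included, the answer is governed by the largest number $d$ of binary variables on a directed path. Up to the error in IC and logarithmic terms, the worst-case threshold is of order $d\log(2n/d)$. For deep binary networks, the linear bound cannot be improved. For networks of bounded depth with polynomially many parameters, logarithmically many bits beyond the error in IC suffice. This holds although such networks can contain exponentially many d-connecting paths, each with many colliders.

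Section 2 gives the definitions and Section 3 the examples behind the lower bound. Section 4 relates the description length of a CI to the number of constraints that it imposes. From this, Section 5 derives the upper bound. Section 6 shows that the bound does not extend to context-specific independence, and Section 7 discusses its practical meaning. The proofs are collected in the appendix.

## 2. Definitions

Let $G$ be a Directed Acyclic Graph on a set $V$ of $n\ge2$ nodes. Node $v$ has states $0,\dots,r_v-1$, with $r_v\ge 2$. Its CPD is a table $P_v(a\mid\pi)$, where $\pi$ runs over the states of its parents. The entries with $a\le r_v-2$ are its *parameters* and form the vector $\lambda_v$. We list all parameters of the network as $\lambda=(\theta_1,\dots,\theta_N)$. A network is *positive* if all table entries are positive. Logarithms have base 2.

The intervention $do(I=\iota)$ fixes the nodes of $I$ at the values $\iota$ and leaves the other CPDs unchanged.

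**Definition 1 (do-faithfulness)** *A statement $(x,y,Z,I)$ consists of two nodes and two sets of nodes, all disjoint. It holds if $x\perp\!\!\!\perp y\mid Z$ under $do(I=\iota)$ for every $\iota$. It is non-Markovian if $x$ and $y$ are d-connected given $Z$ in $G-I$. A network is do-faithful if no non-Markovian statement holds.*

The statements with $I=\emptyset$ give ordinary faithfulness. Single nodes suffice, because independence of two sets implies independence of their members.

We write $K$ for prefix Kolmogorov complexity. It is always conditional on $G$ and the numbers $r_v$, and parameters are rational whenever $K$ is used. For $T\subseteq V$, let $\lambda_T$ be the list of tables with blanks at the nodes outside $T$.

**Definition 2 (IC($\delta$))** *A network satisfies IC($\delta$) if, for every nonempty $T\subseteq V$,*
$$K(\lambda_T\mid\lambda_{V\setminus T})\ \ge\ \sum_{v\in T}K(\lambda_v)-\delta|T| .$$

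We allow an error per node because every term of the sum carries its own machine-dependent constant. If the usual IC equation $K(\lambda)=\sum_vK(\lambda_v)$ holds with total error $\delta$, then IC($\delta+O(\log n)$) follows, since
$$K(\lambda)\le\sum_{v\notin T}K(\lambda_v)+K(\lambda_T\mid\lambda_{V\setminus T})+O(|T|\log n).$$
Our upper bound uses Definition 2 only for $|T|=1$. Our examples satisfy it for all $T$.

**Definition 3 (COMPLEX($b$))** *A network satisfies COMPLEX($b$) if $K(\theta_i\mid(\lambda_v^{\setminus i})^*)\ge b$ for each parameter $\theta_i$ of each $\lambda_v$. Here $\lambda_v^{\setminus i}$ is $\lambda_v$ with $\theta_i$ replaced by a blank, and the asterisk denotes a shortest program.*

**Definition 4 (binary depth)** *The binary depth $d$ is the largest number of binary nodes on a directed path of $G$. We put*
$$\beta=\log n+d\log(2n/d),$$
*where the second term is zero for $d=0$.*

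## 3. Non-Markovian conditional independencies permitted by IC

The examples transmit a binary signal through $k$ layers. There are two binary roots, $u$ and $h_0$. Layer $j$ has $w+1$ binary *middle nodes*:

- $w$ *gates*, each with parents $h_{j-1}$ and $u$;
- one *bypass*, with the single parent $h_{j-1}$.

The middle nodes are the leaves of a tree of in-degree two directed towards a binary node $h_j$. The other $w-1$ nodes of this tree are ternary. The graph has $2+k(2w+1)$ nodes and binary depth $2k+1$. We add isolated binary nodes to reach $n$ nodes.

Let $F$ be a finite set of positive integers and $L=n^4\max F$. For each gate $p$ and each $a\in\{0,1\}$, draw $\alpha_a$ uniformly from $\{L+1,\dots,2L\}$ and $g_a$ uniformly from $F$. Put
$$P_p(0\mid h_{j-1}=0,u=a)=\frac{\alpha_a}{4L},\qquad P_p(0\mid h_{j-1}=1,u=a)=\frac{\alpha_a+(-1)^ag_a}{4L}. \tag{1}$$
We call $g_1/g_0$ the *ratio* of the gate. The odds $\rho=P(u=1)/P(u=0)$ will be specified in the proof. All remaining parameters are uniform on $\{i/(3|F|):1\le i\le|F|\}$. All draws are independent.

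**Lemma 5** *Select one middle node in each layer, and let $I$ consist of all other middle nodes. Suppose that an odd number of gates is selected and that the product of their ratios is $1/\rho$. Then the non-Markovian statement $(h_0,h_k,\emptyset,I)$ holds.*

The values given to $I$ only rescale the effect of $h_0$ on $h_k$. Each choice of $I$ therefore needs just one equation. For a suitable $F$, finding $I$ is a subset-sum problem that has a solution with probability $\Omega(1/n)$.

**Theorem 6** *There is a constant $C$ such that the following positive networks exist for all sufficiently large $n$. Each has $n$ nodes and in-degree at most two, satisfies IC($C\log n$), and is not do-faithful.*

*(a) A network of binary variables that satisfies COMPLEX($n/9-C\log n$). Its parameters are fractions of $O(n^2)$-bit integers.*

*(b) For each $d$ with $10\le d\le n$, a network of binary and ternary variables, of binary depth at most $d$, that satisfies*
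$$\mathrm{COMPLEX}\Big(\frac d{10}\log\frac{2n}d-C\log n\Big).$$

The fractions in (b) may have exponentially many digits.

Once their COMPLEX threshold exceeds a constant, these networks also meet the three side conditions of Lemeire (2016). Positivity excludes deterministic relations. A removable edge, or a proportional CPD at a node with two parents, would make one parameter computable from the rest of its table.

## 4. Conditional independencies resulting in many constraints

For the upper bound, we simplify a CI until its description is short compared with the number of constraints that it still imposes. The simplification replaces some CPDs by fixed mechanisms that preserve one d-connection. Such mechanisms are familiar from completeness proofs for d-separation (Geiger and Pearl, 1990; Meek, 1995).

Fix a non-Markovian statement $(x,y,Z,I)$. Call the nodes outside $Z\cup I$ *inner nodes*. The *detectors* are the nodes of $Z$ and two new nodes $\bar x$ and $\bar y$, whose only parents are $x$ and $y$ respectively. For a detector $e$, let $A(e)$ be the set of inner nodes from which a directed path through inner nodes leads to $e$.

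By the moral graph criterion (Lauritzen et al., 1990), $x$ and $y$ are connected outside $Z$ in the moral graph of the ancestors of $\{x,y\}\cup Z$ in $G-I$. Every edge of that graph outside $Z$ lies within one set $A(e)$. Hence there is a *chain* of detectors $\bar x=e_0,e_1,\dots,e_m=\bar y$ in which consecutive sets $A(e_j)$ intersect. Take a shortest chain. Then:

- **(P1)** $A(e_j)\cap A(e_k)=\emptyset$ whenever $|j-k|\ge2$.
- **(P2)** For every detector $e$, the set $A(e)$ meets at most three of the sets $A(e_j)$.

Let the *top* $t_j$ be the last node of $A(e_{j-1})\cap A(e_j)$ in a topological order. Choose directed paths through inner nodes from $t_j$ to $e_{j-1}$ and to $e_j$, and call them *legs*. For $0<j<m$, choose the two legs into $e_j$ to coincide from their first common node onwards. That node is their *junction*.

An inner node on a leg into $e_j$, other than its top, belongs to no other $A(e_l)$. This follows from (P1) and the choice of the tops. Legs therefore meet only in a common top or from a junction onwards. In their union $\Pi$, a top has no parent, a junction has two, and every other node has one.

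A *context* $\kappa$ assigns a pair $\kappa_v=(\kappa_v^0,\kappa_v^1)$ of distinct states to each inner node of $\Pi$, and a state $\kappa_v\in\{0,1\}$ to every other node of $G$. The *signal* of an inner node of $\Pi$ is 1 if its state is $\kappa_v^1$, and 0 otherwise. The *default mechanisms* of the inner nodes are as follows:

- A node outside $\Pi$ takes the state $\kappa_v$.
- A top takes $\kappa_v^0$ and $\kappa_v^1$ with equal probability.
- Any other node takes $\kappa_v^1$ with probability equal to the mean signal of its parents in $\Pi$, and takes $\kappa_v^0$ otherwise.

The *default response* of $e_j$ is the mean signal of its parents in $\Pi$.

**Definition 7 (frame)** *A frame consists of:*

- *a set $R\subseteq V\setminus I$ of retained nodes;*
- *a set $E\subseteq R\cap Z$ such that every $z\in(R\cap Z)\setminus E$ lies on the chain, and a state $a_z\in\{0,1\}$ for each such $z$;*
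- *a set $\mathcal J$ of spans, where a span is a pair $j<k$ with $e_j,e_k\notin E$ and $e_l\in E$ for all $j<l<k$.*

Given a frame and a context, let every $v\in Z\cup I$ present the state $\kappa_v$ to its children. Retained inner nodes follow their tables, and the other inner nodes follow their default mechanisms. With $\mathbb E$ the resulting expectation, put
$$\langle f\rangle=\mathbb E\Big[f\prod_{z\in E}P_z(\kappa_z\mid\text{parents})\Big]. \tag{2}$$
For $e_j\notin E$, let $\varphi_j=P_{e_j}(a_{e_j}\mid\text{parents})$ if $e_j$ is retained, and let $\varphi_j$ be the default response otherwise. Define
$$D^\kappa_{jk}=\langle1\rangle\langle\varphi_j\varphi_k\rangle-\langle\varphi_j\rangle\langle\varphi_k\rangle .$$
This is a polynomial of degree at most $2n$ in the parameters. The *system* of the frame is
$$\prod_{(j,k)\in\mathcal J}D^\kappa_{jk}=0\qquad\text{for all }\kappa. \tag{3}$$
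Its equations have degree at most $2n^2$. We consider their solutions in $\mathbb C^N$.

If the statement holds at $\lambda$, then $\lambda$ solves the system with $R=V\setminus I$, $E=Z$ and $\mathcal J=\{(0,m)\}$. Among the frames whose system is solved by $\lambda$, call one *minimal for $\lambda$* if it minimizes $|R|+|E|$ and, subject to that, $|\mathcal J|$.

**Definition 8 (boundary)** *The boundary $\partial$ of a frame consists of:*

- *the nodes of $E$;*
- *the nodes of $Z\cup I$ with a retained child;*
- *the non-retained inner nodes with a retained child, except the binary nodes of $\Pi$.*

The exception is where binary depth enters. A binary node needs both of its states to carry a signal, whereas a node with three states can avoid any prescribed state.

The first lemma says that simplification never makes the equations trivial.

**Lemma 9** *No $D^\kappa_{jk}$ is the zero polynomial.*

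In the next two lemmas, $\lambda$ is positive, the frame is minimal for $\lambda$, and $W$ is an irreducible component of the solution set of (3) that contains $\lambda$. Let $c$ be the codimension of $W$. By Lemma 9, $c\ge1$.

**Lemma 10** $|\partial|\le c$.

This is an algebraic counterpart of Tarsi's lemma that a minimally unsatisfiable formula has more clauses than variables. Our proof adapts the matching argument for that lemma (Aharoni and Linial, 1986; see also Kullmann, 2000).

**Lemma 11** $|\mathcal J|\le9c$.

The last lemma says that few systems meet these two bounds.

**Lemma 12** *For each $c\ge1$, the frames with $|\partial|\le c$ and $|\mathcal J|\le9c$, taken over all non-Markovian statements of $G$, give at most $2^{O(c\beta)}$ different systems.*

## 5. The IC condition and faithfulness

The four lemmas lead to a result that does not involve Kolmogorov complexity.

**Theorem 13** *There is an absolute constant $C$ such that the following holds for every graph with finite state spaces and every ordering of its parameters.*

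*(a) One can assign to each initial segment $(\theta_1,\dots,\theta_{i-1})$ a list of at most $2^{C\beta}$ numbers, such that a positive network is do-faithful whenever no $\theta_i$ lies on its list. For rational segments, the list is computable from the graph and the segment.*

*(b) Suppose that the parameters are drawn in order, and that each value has conditional probability at most $1/q$ given the earlier ones. Then the probability of obtaining a positive network that is not do-faithful is at most $2^{C\beta}/q$.*

Neither bound depends on the in-degree or on the sizes of the tables. Part (a) says that a violation always makes one parameter easy to describe from the others. This gives the counterpart of Theorem 6.

**Theorem 14** *There is an absolute constant $C$ such that every discrete network with rational parameters that satisfies IC($\delta$) and COMPLEX($b$), where $\delta\ge0$ and*
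$$b\ \ge\ \delta+C\big(d\log(2n/d)+\log N\big),$$
*is do-faithful, and in particular faithful.*

The networks of Theorem 6 have $N=O(n)$ and $\delta=O(\log n)$. So the term $d\log(2n/d)$ is optimal throughout the range of $d$, up to a constant factor and an additive $O(\log n)$.

## 6. The relation with context-specific independence

A statement in Definition 1 must hold for all values of the conditioning variables. Theorem 14 depends on this, even without interventions.

**Proposition 15** *For all large $n$, there is a positive binary network with $n$ nodes, in-degree two and $d=2$ that satisfies IC($O(\log n)$) and COMPLEX($n/9-O(\log n)$), and has the following property. For some set $Z$, two nodes that are d-connected given $Z$ are independent given the event $Z=(0,\dots,0)$.*

Thus the logarithmic bound for shallow networks cannot be obtained by testing every statement at one fixed assignment of values. The proof has to combine the equations for different values.

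## 7. Practical application

Theorem 13(b) says how much randomness suffices to generate benchmark networks. Draw each parameter of each node $v$ uniformly from $\{i/(r_vq):1\le i\le q\}$, with $q\ge2^{C\beta}/\varepsilon$. The result is do-faithful with probability at least $1-\varepsilon$. For models with a bounded number of layers, this takes $O(\log(n/\varepsilon))$ random bits per parameter. The guarantee concerns exact independence and says nothing about the strength of the dependencies.

Theorem 6 limits an inference that IC seems to support. An exact cancellation between complex parameters is usually taken as evidence that the mechanisms were tuned to one another. In a deep binary system, the cancellation may instead come from the choice of the variables that an experiment holds fixed. Repeating the experiment with other values of those variables does not remove it.

## 8. Conclusions

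For discrete networks with full rational tables, the complexity that IC needs to guarantee do-faithfulness is $\Theta(d\log(2n/d))$ bits per parameter in the worst case, up to the error in IC and logarithmic terms. Long directed paths of binary variables are responsible for the growth. Long chains of colliders and long paths of non-binary variables cost only logarithmically many bits.

The upper bound applies to ordinary faithfulness as well. We have not determined the threshold for that weaker property in deep binary networks, since the cancellations of Theorem 6 use interventions.

## Appendix A. Proofs

We use the following standard results.

- **Kolmogorov complexity** (Li and Vitányi, 2008). We have $K(s,t)=K(s)+K(t\mid s^*)+O(1)$. For a computable distribution $\mu$, we have $K(t)\le-\log\mu(t)+K(\mu)+O(1)$. By Kraft's inequality, for any distribution $\mu$ and any fixed $s$,
$$\Pr_{t\sim\mu}\big[K(t\mid s)<-\log\mu(t)-a\big]\le2^{-a}. \tag{4}$$
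- **Rado's theorem** (Rado, 1942). Suppose that, in a finite family of subsets of a matroid, every union of $i$ members has rank at least $i$. Then the family has distinct representatives that form an independent set.
- **Bézout's inequality** (Heintz, 1983). If an irreducible variety $W$ is intersected with a hypersurface of degree $\Delta$, the degrees of the components sum to at most $\Delta\deg W$.

### A.1 The examples

**Proof of Lemma 5.** The selected nodes lie on a directed path from $h_0$ to $h_k$ in $G-I$, so the statement is non-Markovian.

Fix the values of $I$. Given $u=a$, the nodes $h_j$ and the selected middle nodes form a Markov chain of binary variables. The determinant of its transition matrix from $h_0$ to $h_k$ is the product of the determinants of the steps. Only the steps into gates depend on $a$. By (1), each of these has determinant $-(-1)^ag_a/(4L)$.

Since $u$ is independent of $h_0$, the difference $P(h_k=0\mid h_0=0)-P(h_k=0\mid h_0=1)$ is a multiple of
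$$P(u=0)\prod g_0+P(u=1)\prod(-g_1),$$
with products over the selected gates. The hypotheses make this zero. ∎

**Lemma 16** *Let $N=O(n)$. Draw the tables independently from finitely supported distributions $\mu_v$, each computable from $G$ and $O(\log n)$ further bits. Suppose that, with probability $1-O(n^{-3})$, the value of every parameter has conditional probability at most $2^{-b}$ given the rest of its table. Then IC($O(\log n)$) and COMPLEX($b-4\log n$) hold with probability $1-O(n^{-3})$.*

**Proof.** Apply (4) with $a=4\log n$ to each parameter, conditionally on the rest of its table. This gives COMPLEX.

Next apply (4) with $a=4|T|\log n$ to $\lambda_T$, conditionally on the other tables. The failure probabilities sum to at most $\sum_{i\ge1}n^in^{-4i}=O(n^{-3})$. Outside these events,
$$K(\lambda_T\mid\lambda_{V\setminus T})\ge-\sum_{v\in T}\log\mu_v(\lambda_v)-4|T|\log n$$
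for every $T$. Since $K(\lambda_v)\le-\log\mu_v(\lambda_v)+O(\log n)$, IC follows. ∎

**Lemma 17** *Let $\xi_1,\dots,\xi_m$ be independent symmetric random integer vectors. Suppose that all sums $\sum\pm\xi_i$ lie in a set of size $M$. With probability at least $1-2M/2^m$, some nonempty set of indices of even size has sum zero.*

**Proof.** Multiplying the vectors by independent uniform signs $\epsilon_i$ leaves their joint law unchanged. Fix the vectors, and label each sign pattern by $\sum\epsilon_i\xi_i$ and the parity of its number of minus signs. If two patterns share a label, they differ on a nonempty set $S$ of even size, and $\sum_{i\in S}\epsilon_i\xi_i=0$ for both. At most $2M$ patterns share their label with no other. ∎

**Proof of Theorem 6.** We first check the hypothesis of Lemma 16 with $b=\log|F|$. Given the rest of its table, the second entry in (1) is uniform on $|F|$ values. So is the first entry, provided that $\alpha_a$ has distance at least $\max F$ from both ends of its range. This proviso fails with probability at most $2n^{-4}$ per entry. In both cases below, each value of $\rho$ has probability at most $1/|F|$. The remaining parameters are uniform on $|F|$ values.

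It therefore suffices to show that the hypothesis of Lemma 5 can be met with probability $\Omega(1/n)$.

*(a)* Take $w=1$, so that all nodes are binary. Let $k=\lfloor(n-2)/3\rfloor$ and $r=\lfloor k/(3\log n)\rfloor$. Let $F$ consist of the products of the first $r$ primes with exponents in $\{1,\dots,n\}$. Then
$$\log|F|=r\log n=n/9-O(\log n),\qquad \log L=O(n^2).$$
Draw $\rho$ with the same law as the ratio of a gate.

The exponent vectors of $\rho$ and of the $k$ gate ratios are independent, identically distributed and symmetric. Their signed sums lie in a set of size at most $(2(k+1)n)^r\le n^{2r}\le2^{2k/3}$. By Lemma 17, a nonempty zero-sum set of even size exists with probability at least $1-2^{-k/3}$.

By exchangeability, such a set containing the index of $\rho$ exists with probability at least $(1-2^{-k/3})/(k+1)$. Select its gates, whose number is odd, and select the bypass in every other layer.

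*(b)* Let $k$ be the largest odd integer not exceeding $d/10$, and let $w=\lceil2n/d\rceil$. Then $2k+1\le d$ and $2+k(2w+1)\le2+0.7n\le n$. Put $M=w^k$ and $F=\{2^1,\dots,2^M\}$, so that
$$\log|F|\ge\frac d{10}\log\frac{2n}d-O(\log n).$$
Draw $\log\rho$ uniformly from the integers in $[-kM,kM]$.

There are $M$ selections of one gate per layer. For each, the logarithms of the ratios have an integer sum in $[-kM,kM]$. Two different selections give the same sum with probability at most $1/M$. So the number $Y$ of ordered pairs of selections with equal sums has expectation at most $2M$.

By the Cauchy–Schwarz inequality, there are at least $M^2/Y$ different sums. By Jensen's inequality, their expected number is at least $M/2$. Hence $-\log\rho$ is one of them with probability at least $M/(4kM+2)\ge1/(6k)$. ∎

**Proof of Proposition 15.** Take two roots $x,y$ with $n-2$ common children, and take $F$ as in part (a) above. For each child $z$, put
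$$P_z(0\mid x=a,y=a')=\frac{g_{aa'}}{2\max F},$$
with independent uniform $g_{aa'}\in F$. Draw the root parameters uniformly from $\{i/(3|F|):1\le i\le|F|\}$. Lemma 16 applies with $b=\log|F|$.

The exponent vectors of the cross ratios $g_{00}g_{11}/(g_{01}g_{10})$ are independent and symmetric. Their signed sums lie in a set of size at most $(4n^2)^r\le2^{n/3}$. By Lemma 17, with probability $1-o(1)$ the cross ratios of some nonempty set $Z$ of children have product 1. Given $Z=(0,\dots,0)$, the joint table of $x$ and $y$ then has cross ratio 1, which is independence. ∎

### A.2 The upper bound

**Proof of Lemma 9.** We exhibit a point where $D_{jk}^\kappa\ne0$. Give every retained inner node its default mechanism. For each retained detector on the chain, set the function $P_z(a\mid\cdot)$ that is in use equal to the default response. For $z\in E$ outside the chain, set it equal to 1.

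The signals $\tau_1,\dots,\tau_m$ of the tops are now independent fair bits. Given these, the responses are independent. The response of $e_l$ has mean $(\tau_l+\tau_{l+1})/2$ for $0<l<m$, mean $\tau_1$ for $l=0$, and mean $\tau_m$ for $l=m$.

Up to a positive factor, the matrix $(\langle\varphi_j^a\varphi_k^{a'}\rangle)_{a,a'\in\{0,1\}}$ is therefore
$$B_1\begin{pmatrix}0&1/2\\1/2&1\end{pmatrix}^{k-j-1}B_2^{\mathsf T}.$$
Here $B_1$ has first row $(1,1)$. Its second row lists the conditional means of $\varphi_j$ given $\tau_{j+1}=0$ and $\tau_{j+1}=1$, weighted by the factors of (2) to the left of $e_j$. These means differ by $1/2$, or by 1 if $j=0$. So $B_1$ is nonsingular. The same holds for the matrix $B_2$, defined from $\varphi_k$ and $\tau_k$. Hence the determinant $D^\kappa_{jk}$ is nonzero. ∎

**Proof of Lemma 10.** Suppose that $|\partial|>c$. We construct a smaller frame whose system is solved by $\lambda$.

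*(1) Shifts.* For each $z\in E$, introduce two new coordinates $s_z^0$ and $s_z^1$. Define $\tilde D^\kappa_{jk}$ by replacing the factor of $z$ in (2) with $P_z(\kappa_z\mid\cdot)+s_z^{\kappa_z}$.

Define a map $\chi$ from the enlarged space to $\mathbb C^N$ that changes only the tables of $E$. For $a\in\{0,1\}$, it replaces $P_z(a\mid\cdot)$ by
$$P_z(a\mid\cdot)+s_z^a\quad\text{if }r_z\ge3,\qquad\quad\frac{P_z(a\mid\cdot)+s_z^a}{1+s_z^0+s_z^1}\quad\text{if }r_z=2.$$
On the open set where the denominators are nonzero, $(\chi,s)$ is an invertible change of coordinates. On this set, $\tilde D^\kappa_{jk}$ is a nowhere vanishing multiple of $D^\kappa_{jk}\circ\chi$.

So the closure $\tilde W$ of $\chi^{-1}(W)$ is irreducible, has codimension $c$, and contains $(\lambda,0)$. By irreducibility, for each $\kappa$ some $\tilde D^\kappa_{jk}$ with $(j,k)\in\mathcal J$ vanishes on $\tilde W$.

*(2) Avoiding a coordinate.* For $v\in\partial$, let $\Gamma(v)$ consist of all parameters of the retained children of $v$, together with $s_v^0$ and $s_v^1$ if $v\in E$.

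Any one coordinate in $\Gamma(v)$ can be made absent from all $\tilde D^\kappa_{jk}$ by a choice of $\kappa_v$ alone. For $s_v^a$, take $\kappa_v=1-a$. A parameter of a child refers to one state of $v$, and we choose $\kappa_v$ so that $v$ never presents this state. For an inner node of $\Pi$ this is possible because it has at least three states.

*(3) Matching.* For a set $Y$ of coordinates, let $\operatorname{rk}(Y)$ be the transcendence degree of the field that they generate on $\tilde W$. This is the rank function of a matroid. Its dual has rank function
$$\operatorname{rk}^*(Y)=|Y|+\operatorname{rk}(\overline Y)-\dim\tilde W\ \le\ c,$$
where $\overline Y$ is the complement of $Y$.

Write $\Gamma(U)=\bigcup_{v\in U}\Gamma(v)$. Since $|\partial|>c$, there is an inclusion-minimal $U\subseteq\partial$ with $\operatorname{rk}^*(\Gamma(U))<|U|$. Put $\Gamma=\Gamma(U)$ and choose $v_0\in U$.

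By minimality, Rado's theorem applies to the sets $\Gamma(v)$ with $v\in U\setminus\{v_0\}$. It gives a set $B$ of representatives with $\operatorname{rk}^*(B)=|U|-1$. Hence $\operatorname{rk}^*(B)=\operatorname{rk}^*(\Gamma)$, that is,
$$\operatorname{rk}(\overline B)=\operatorname{rk}(\overline\Gamma)+|\Gamma\setminus B| .$$
So on $\tilde W$, the coordinates in $\Gamma\setminus B$ are algebraically independent over those outside $\Gamma$.

Using step (2), fix $\kappa_v=\hat\kappa_v$ for $v\in U$ so that all coordinates of $B$ are absent. Let $\kappa$ be any context with these values, and take a polynomial $\tilde D^\kappa_{jk}$ that vanishes on $\tilde W$. Regard it as a polynomial in $\Gamma\setminus B$. By algebraic independence, all its coefficients vanish on $\tilde W$. Thus:

$(*)$ *$\tilde D^\kappa_{jk}=0$ when the coordinates outside $\Gamma$ have their values at $(\lambda,0)$, whatever values those in $\Gamma$ have.*

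*(4) The new frame.* Let $S$ be the set of retained children of nodes of $U$, and let $O=E\cap(U\cup S)$. Put $E'=E\setminus O$. Obtain $R'$ from $R$ by deleting $S$ and the members of $O$ outside the chain. For $z\in O\setminus S$ on the chain, put $a_z=\hat\kappa_z$. Let $\mathcal J'$ consist of all spans for $E'$.

Every member of $U$ lies in $E$ or has a retained child, so $|R'|+|E'|<|R|+|E|$.

In the new frame, a node of $U$ is not in $E'$ and has no retained child. If it is an inner node of $\Pi$, only its signal matters. So the new polynomials do not depend on $\kappa_v$ for $v\in U$. It suffices to verify the new system for the contexts of step (3).

Make the following substitutions in $(*)$:

- Give the inner nodes of $S$ their default mechanisms.
- Give the detectors in $S\setminus E$ their default responses.
- For $z\in O$, make the factor of $z$ equal to $\psi_z+s_z$, with an indeterminate $s_z$. For $z=e_l$ on the chain, $\psi_z$ is its response $\varphi_l$ in the new frame. Otherwise $\psi_z$ is its old factor.

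The last substitution is allowed because the whole table of $z$ lies in $\Gamma$ if $z\in S$, and its shifts lie in $\Gamma$ if $z\in U$.

The resulting determinant for $(j,k)$ vanishes identically in the $s_z$. The coefficient of $s_z^2$ is the same determinant with the factor of $z$ deleted. We may thus delete the factors of all $z\in O$ except the chain nodes strictly between $e_j$ and $e_k$.

*(5) Splitting the span.* Suppose that such a node $e_l$ remains. The following argument is an algebraic form of weak transitivity (Pearl, 1988). Work over the field of rational functions in the other remaining indeterminates, and let $\langle\cdot\rangle'$ omit the factor of $e_l$. Consider the $2\times2$ matrices
$$M_i=\big(\langle\varphi_j^a\varphi_k^{a'}\varphi_l^i\rangle'\big)_{a,a'\in\{0,1\}},\qquad i=0,1.$$
We know that $\det(M_1+sM_0)=0$ identically in $s$. Both matrices are therefore singular, say $M_i=\mathbf p_i\mathbf q_i^{\mathsf T}$, and
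$$0=\det(M_0+M_1)=\det(\mathbf p_0,\mathbf p_1)\det(\mathbf q_0,\mathbf q_1).$$
If the first factor vanishes, the first columns of $M_0$ and $M_1$ are linearly dependent. This says that the determinant for $(j,l)$ vanishes. If the second factor vanishes, the first rows are dependent, and the determinant for $(l,k)$ vanishes.

In either case the identity holds in all remaining indeterminates. Repeat the deletion and the splitting until no member of $O$ is left. We obtain a span of the new frame whose determinant vanishes at $\lambda$. Hence $\lambda$ solves the new system, contrary to minimality. ∎

**Proof of Lemma 11.** Each $(j,k)\in\mathcal J$ has a context for which $D^\kappa_{jk}$ vanishes on $W$. Otherwise, since $W$ is irreducible, the span could be dropped from the frame.

Call a span *isolated* if neither $A(e_j)$ nor $A(e_k)$ meets any $A(z)$ with $z\in E$. Each index is an end of at most two spans. By (P2) and Lemma 10, at most $6|E|\le6c$ spans are not isolated.

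An isolated span has $k=j+1$, since otherwise $e_{j+1}\in E$ and $A(e_{j+1})$ meets $A(e_j)$. The sets $A(e_j)\cup A(e_{j+1})$ and $\bigcup_{z\in E}A(z)$ are disjoint, and each contains the inner parents of its members. They are therefore independent under $\mathbb E$, which gives
$$D^\kappa_{j,j+1}=\langle1\rangle^2\big(\mathbb E[\varphi_j\varphi_{j+1}]-\mathbb E[\varphi_j]\,\mathbb E[\varphi_{j+1}]\big).$$
The factor $\langle1\rangle$ is positive at $\lambda$. So, for a suitable $\kappa$, the covariance vanishes on $W$. It is a nonzero polynomial by Lemma 9. It involves only the tables of $A(e_j)\cup A(e_{j+1})\cup\{e_j,e_{j+1}\}$.

By (P1), isolated spans whose indices $j$ agree modulo 3 give polynomials in disjoint sets of variables. The common zeros of $i$ such polynomials have codimension $i$. Hence there are at most $3c$ isolated spans. ∎

**Proof of Lemma 12.** We describe the system with $O(c\beta)$ bits.

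Call a detector *active* if it lies in $E$ or is an end of a span in $\mathcal J$. There are at most $19c$ active detectors. Call a leg into $e_l$ *active* if $A(e_l)$ meets $A(e)$ for some active detector $e$. By (P2), there are at most $114c$ active legs.

On each active leg, *mark*:

- its top, its junction if it has one, and its end;
- each non-retained inner node with a retained child;
- each retained node whose successor on the leg is not retained.

The description lists:

- the nodes of $\partial$, noting which are in $E$ and which are inner nodes of $\Pi$;
- the pairs of detectors that form the spans, with the states $a_z$ of those that are retained;
- the marked nodes of each active leg, noting which are retained.

*The description determines the system.* Start from the active detectors and work backwards.

A retained node follows its table and depends on all its parents in $G$. For each parent $v$ there are three cases, and the description tells them apart:

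1. It is in $\partial$ and is not an inner node of $\Pi$. Then it presents the constant $\kappa_v$.
2. It is a marked, non-retained inner node of $\Pi$.
3. Otherwise it is a retained inner node.

A marked non-retained node, other than a top, depends only on the preceding marked node on each leg through it. Indeed, the nodes in between are non-retained copies of a signal and influence nothing else. The order of the marked nodes along a leg is their topological order.

Every inner node reached in this way lies in $A(e)$ for an active detector $e$, so all legs through it are active. The inner nodes that are neither reached nor skipped as copies sum out of (2). We thus recover all polynomials in (3).

*The description is short.* The first two items take $O(c\log n)$ bits.

Consider a leg with $\eta$ inner nodes in $\partial$. It has at most $d+\eta$ non-retained inner nodes with a retained child. Between any two steps from a retained to a non-retained node, there is a step back, and that step starts at such a node. So the leg has at most $2d+2\eta+4$ marked nodes.

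A set of at most $d$ nodes, with one flag per node, takes $O(d\log(2n/d)+1)$ bits. The leg therefore takes $O(\beta+\eta\log n)$ bits. Each node lies on at most two legs, so the numbers $\eta$ sum to at most $2c$. The total is $O(c\beta)$. ∎

**Proof of Theorem 13.** For a system of equations of degree at most $\Delta$, the components of codimension $c$ have total degree at most $\Delta^c$. To see this, start with $\mathbb C^N$ and perform $c$ rounds. In each round, intersect every current irreducible variety not contained in the solution set with one equation that does not vanish on it. All components of codimension $c$ appear after the last round, and Bézout's inequality gives the bound.

For every $c\ge1$, collect the components of codimension $c$ of the systems in Lemma 12. Let $\mathcal W$ be the whole collection. By Lemmas 9–11, it covers every positive $\lambda$ that is not do-faithful. Its members of codimension $c$ have total degree at most $2^{O(c\beta)}(2n^2)^c\le Q^c$, for an integer $Q=2^{O(\beta)}$.

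Give a variety the weight $\deg W\cdot q^{-\operatorname{codim}W}$. For $q\ge2Q$, the total weight of $\mathcal W$ is
$$\Psi\le\sum_{c\ge1}(Q/q)^c\le2Q/q .$$

We use this weight as a potential, in the manner of Erdős and Selfridge (1973). Reveal the coordinates in order. After each step, replace every variety by the components of its slice, regarded as varieties in the remaining coordinates and listed with repetitions.

If the revealed coordinate is not constant on a variety, the components of the slice have the same codimension as the variety and no larger total degree. If it is constant, the variety either disappears or has its codimension reduced by one.

Let $\mu(t)$ be the weight of the varieties on which the next coordinate has the constant value $t$, and let $\mu=\sum_t\mu(t)$. Revealing the value $t$ increases the total weight by at most
$$q\mu(t)-\mu. \tag{5}$$
If $\lambda$ lies in a member of $\mathcal W$, the final weight is at least 1.

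*(a)* Take $q=3Q$, so that $\Psi<1$. Put $t$ on the list if $q\mu(t)>\mu$. There are fewer than $q$ such values. If every parameter avoids its list, the weight never increases, so $\lambda$ is not covered by $\mathcal W$.

For rational segments, all varieties are defined over the algebraic numbers. Their components, dimensions and degrees are computable, and hence so are the lists.

*(b)* We may assume $q\ge2Q$, since otherwise the bound $2Q/q$ is trivial. The conditional expectation of (5) is at most zero. So the expected final weight is at most $\Psi\le2Q/q$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 14.** A zero entry would make some parameter computable from the rest of its table. For large enough $C$, the network is therefore positive.

Suppose that it is not do-faithful. By Theorem 13(a), some parameter $\theta_i$, belonging to some $\lambda_v$, is computable from the other parameters and $O(\beta)$ bits. With IC($\delta$), this gives
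$$K(\lambda_v)-\delta\ \le\ K(\lambda_{\{v\}}\mid\lambda_{V\setminus\{v\}})\ \le\ K(\lambda_v^{\setminus i})+O(\beta).$$
On the other hand, COMPLEX($b$) gives
$$K(\lambda_v^{\setminus i})+b\ \le\ K(\lambda_v^{\setminus i},\theta_i)+O(1)\ \le\ K(\lambda_v)+O(\log N).$$
Adding the two inequalities yields $b\le\delta+O(\beta+\log N)$. Since $N\ge n$, this contradicts the hypothesis for large enough $C$. ∎
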